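\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eee}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Split}{\textsc{Split}}

\title{On steady streams of shifts:\\ the QZ iteration in a nearly linear number of parallel steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pole swapping lets about $n/2$ shifts travel through an $n\times n$ Hessenberg pencil at once. A deterministic rule for choosing these shifts is presented, and its convergence is proved. Let $(A,B)$ be a complex Hessenberg-triangular pair with $\|A\|,\|B\|\le1$ and $\|B^{-1}\|\le1/\delta$, where $n\delta$ is at most a small constant. With the new rule the pipelined QZ algorithm reaches triangular form, with backward error at most $n\delta$, in $O(n\log(1/\delta))$ parallel steps of nearest-neighbor rotations. For small $\delta$, order $n$ steps are shown to be necessary. In exact arithmetic no further assumption is needed. In floating-point arithmetic $O(\log(1/\delta))$ bits suffice, provided that $1/\delta$ exceeds a fixed polynomial in $n$, $\|B^{-1}\|$, the eigenvector condition number, and the inverse eigenvalue gap. A random perturbation before the reduction to condensed form extends this, with high probability, to every pencil. Executed in a different order, the same iteration costs $O(n^{\omega}\log(1/\delta))$ flops, where $\omega>2$ is the exponent of a stable matrix multiplication algorithm. The constants are too large for practical use.
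\end{abstract}

\noindent\textbf{Key words.} eigenvalue, QZ algorithm, pole swapping, global convergence, parallel algorithm

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65Y05, 65G50, 15A18

\section{Introduction}

The eigenvalues of a dense pencil $A-\lambda B$ are normally computed by the QZ algorithm of Moler and Stewart \cite{MolSte73}, which extends Francis's QR algorithm \cite{Fra61} to pencils. After a direct reduction to Hessenberg-triangular form, it sends shifts through the pencil from top to bottom. Each shift is computed from the entries that the earlier shifts have left at the bottom. This feedback makes the algorithm fast on one processor, but it limits parallelism. A shift needs $n$ consecutive rotations to cross the pencil, so an algorithm that waits for it once per eigenvalue takes order $n^2$ steps on any number of processors.

Camps, Mach, Vandebril, and Watkins \cite{CMVW20} showed that QZ is a special case of the pole-swapping algorithm of \cite{CMV19}. In Section~6 of their paper they described two possibilities that this view suggests. One is an ``optimistic scenario'' in which a batch of shifts splits the pencil in the interior. The other is a ``steady stream'' of shifts that keeps the whole subdiagonal busy, with about $n/2$ swaps in every parallel step. In both cases they asked where suitable shifts could come from. The difficulty is that in a full pipeline about $n/2$ further shifts must be chosen before the first one has reached the bottom.

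In this paper we answer both questions. We give streams of $O(n\log(1/\delta))$ shifts that split a Hessenberg-triangular pair into two parts, each containing a fixed fraction of the eigenvalues. The pair is assumed to satisfy $\|A\|,\|B\|\le1$ and $\|B^{-1}\|\le1/\delta$, where $\delta$ is the deflation tolerance and $n\delta$ is small. Recursion then yields the generalized Schur form in $O(n\log(1/\delta))$ parallel steps (Theorem~\ref{thm:main}). For small $\delta$ this is within the logarithmic factor of the best possible for any method built from nearest-neighbor rotations (Proposition~\ref{prop:lower}). The case $B=I$ gives the same result for the QR algorithm.

In exact arithmetic the theorem allows multiple and defective eigenvalues. In floating-point arithmetic it holds with $O(\log(1/\delta))$ bits if $\delta$ is small compared with an inverse power of a condition number of the pencil. This can be arranged for any pencil by a random perturbation (Corollary~\ref{cor:any}).

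Since the shifts are chosen in large batches, the rotations can also be grouped recursively. The QZ iteration then runs within a logarithmic factor of the cost of one matrix multiplication (Theorem~\ref{thm:fast}). As far as we know, no QR or QZ iteration for nonsymmetric problems has previously been shown to converge globally in $o(n^2)$ parallel steps or in $o(n^3)$ flops. Section~\ref{sec:connections} discusses earlier work.

Our bounds concern the iterative phase only, and they do not include the reduction to Hessenberg-triangular form. We use complex arithmetic throughout. The constants in the proofs are very large, and we report no numerical experiments.

\section{Streams of shifts}\label{sec:streams}

All norms are 2-norms unless marked otherwise. We write $\eee_j=\operatorname{span}\{e_1,\ldots,e_j\}$, and singular values $\sigma_i$ are listed in decreasing order. We fix $n\ge2$ and a tolerance $\delta$, with
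\[
0<\delta\le\delta_0/n,\qquad \ell=\ln(1/\delta),
\]
where $\delta_0$ is a sufficiently small absolute constant. The letter $C$ denotes constants that are independent of $n$, $\delta$, and the pencil. The order of the pair under discussion is $k$, with $2\le k\le n$.

\subsection*{Moves}

Let $A$ and $B$ be upper Hessenberg, with $B$ nonsingular. We say that position $j$ \emph{carries the pole} $\rho$ if $a_{j+1,j}=\rho b_{j+1,j}$, and that it carries $\infty$ if $b_{j+1,j}=0$. In a Hessenberg-triangular pair every position carries $\infty$. A \emph{core} $Q_j$ is a unitary matrix that acts only on coordinates $j$ and $j+1$.

Suppose position $j-1$ carries $\rho$ and position $j$ carries $\infty$. Entries with an index $0$ or $k+1$ are read as zero. Put
\[
x=\begin{bmatrix}a_{jj}-\rho b_{jj}\\ a_{j+1,j}\end{bmatrix},\qquad
y=\begin{bmatrix}b_{j,j-1}&b_{jj}\end{bmatrix},\qquad
\alpha=\|x\|,\quad\beta=\|y\|,\quad g=\alpha/\beta.
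\]
We call $g$ the \emph{gain}. Since $b_{j+1,j}=0$, we have $\beta\ge\sigma_k(B)>0$. Let $Q_j$ and $Z_{j-1}$ be the cores with active parts
\[
\frac1\alpha\begin{bmatrix}x_1&-\bar x_2\\x_2&\bar x_1\end{bmatrix}
\quad\text{and}\quad
\frac1\beta\begin{bmatrix}y_2&\bar y_1\\-y_1&\bar y_2\end{bmatrix},
\]
except that $Q_j=I$ if $x_2=0$ and $Z_{j-1}=I$ if $y_1=0$. The \emph{move of index $j$} replaces $(A,B)$ by $(\hat A,\hat B)=Q_j^*(A,B)Z_{j-1}$.

In rows $j,j+1$ and columns $j-1,j$, the matrices $A-\rho B$ and $B$ are $xe_2^T$ and $e_1y$. After the move the first of these has a zero second row, and the second has a zero first column. So the new pair is Hessenberg, position $j-1$ carries $\infty$, and position $j$ carries $\rho$. Multiplying out, we find
\begin{equation}\label{eq:gain}
|\hat a_{j,j-1}|=g\,|b_{j,j-1}|,\qquad |\hat b_{j+1,j}|=|a_{j+1,j}|/g,
\end{equation}
where the last expression means zero if $a_{j+1,j}=0$. In particular a position at which both entries vanish stays that way. In the terminology of \cite{CMVW20}, the moves of index $1$ and $k$ are of type~I. They insert and remove $\rho$. The other moves are of type~II.

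\subsection*{Sweeps and streams}

A \emph{sweep} with shift $\rho$ consists of the moves of index $1,\ldots,k$. It is one iteration of single-shift QZ \cite[\S3]{CMVW20}. Given shifts $\rho_1,\rho_2,\ldots$, let $(t,j)$ denote the move of index $j$ in sweep $t$, and write $\alpha_{t,j}$, $\beta_{t,j}$, $g_{t,j}$ for its scalars. This move has to wait only for $(t,j-1)$ and $(t-1,j+1)$, where these exist. Any order of execution that respects this rule is \emph{admissible}.

A \emph{step} is a set of simultaneous moves that act on disjoint rows and disjoint columns. With $O(n^2)$ processors and a shared memory it takes constant time. If move $(t,j)$ is executed in step $2t+j-2$, then $s$ sweeps take $2s+k-2$ steps. We call this a \emph{stream} of $s$ shifts. It is the scheme of \cite[\S6]{CMVW20}, with every upward-moving pole equal to $\infty$. At the end of a stream the pair is Hessenberg-triangular again.

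\subsection*{Rounding errors}

We use the standard model \cite{Hig02} with unit roundoff $u$, including square roots and ignoring overflow and underflow. Exact arithmetic is the case $u=0$.

The two entries in \eqref{eq:gain} are computed as products, so they have relative error $O(u)$. The entry $\hat b_{j,j-1}$ is set to zero, and $\hat a_{j+1,j}$ is understood to be exactly $\rho\hat b_{j+1,j}$. All other entries are obtained by applying the cores to $A$ and $B$. The error in $x_1$ amounts to relative perturbations of size $O(u)$ in $a_{jj}$ and $b_{jj}$. Hence one move commits errors $O(u)\|A\|_F$ in $A$ and $O(u)\|B\|_F$ in $B$, whatever the shift may be.

By the \emph{exact cores} we mean the unitary cores determined by the computed $x$ and $y$. Our analysis uses the following two properties of a computation that starts from $(A,B)$.
\begin{itemize}
\item[(R1)] At all times the stored pair is Hessenberg and carries exactly the intended poles. Each stored matrix is within $\epsilon$ of the corresponding matrix of $Q^*(A,B)Z$, where $Q$ and $Z$ are the products of the exact cores used so far. Here $\epsilon\ge u$.
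\item[(R2)] Subdiagonal entries are changed only by moves, and \eqref{eq:gain} holds up to factors $1+O(u)$.
\end{itemize}
If the norms of $A$ and $B$ are at most $2$, we can take $\epsilon$ to be $C\sqrt n\,u$ times the number of moves. Deflations will be accounted for separately.

\section{Convergence theory}\label{sec:theory}

The usual analysis of QZ regards it as subspace iteration \cite{WatEls94,CMVW20}. The resulting bounds depend on angles between the starting subspaces and the deflating subspaces. These angles can be exponentially small in $k$, and then they are not preserved under rounding. We argue in the opposite direction. We assume that the subdiagonal has not become small, and we ask what this implies about the eigenvalues.

Throughout this section $(A,B)$ is a Hessenberg-triangular pair of order $k$, and $M=AB^{-1}$ has eigenvalues $\lambda_1,\ldots,\lambda_k$. With $\Lambda=\diag(\lambda_i)$ we assume
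\begin{equation}\label{eq:stand}
\begin{gathered}
\|A\|,\|B\|\le2,\qquad\|B^{-1}\|\le2/\delta,\qquad M=X(\Lambda+F_0)X^{-1},\qquad\|F_0\|\le\delta^6,\\
K:=\|X\|\,\|X^{-1}\|\le\delta^{-8k},\qquad K\epsilon\le\delta^{C_1},
\end{gathered}
\end{equation}
where $C_1$ is a sufficiently large absolute constant. We will see that a suitable $X$ always exists, so the last inequality is a condition on the precision. We consider a sequence of sweeps with $|\rho_t|\le\delta^{-4}$, executed in an admissible order, satisfying (R1) and (R2), and with no deflations.

The symbol $\nu$ denotes any quantity of modulus at most $\delta^{-C}\epsilon$, with $C$ independent of $C_1$. Only finitely many such exponents $C$ occur, and we choose $C_1$ so that always $K|\nu|\le\delta^{10}$.

Let $h_{t,j}$ be the value of $|a_{j+1,j}|$ just after move $(t,j+1)$, and let $h_{0,j}$ be its initial value.

\begin{theorem}\label{thm:annulus}
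Under these assumptions, suppose that $m\le\delta^{-3}$ consecutive sweeps use the same shift $\rho$. Let $J$ be a set of $k-d\ge2$ consecutive indices. Suppose that $h_{t,j}\ge\delta$ whenever $j,j+1\in J$, both before the first of these sweeps and after each of them. Fix $j_0\in J$, and let $r$ be the geometric mean of the $m$ gains $g_{t,j_0}$. Then $r\ge\delta/4$, and all but at most $2d$ of the eigenvalues satisfy
\begin{equation}\label{eq:annulus}
e^{-30k\ell/m}-\delta^2\le\frac{|\lambda_i-\rho|}{r}\le e^{30k\ell/m}+\delta^2 .
\end{equation}
\end{theorem}

In words, a long constant stream either produces a small subdiagonal entry within $J$, or it certifies that most of the spectrum lies in a thin annulus about the shift. In the second case it also measures the radius.

The proof needs two lemmas. The first interprets the computed scalars. Let $Q^{(t)}$ and $Z^{(t)}$ be the products of the exact cores of the first $t$ sweeps. Notice that in a stream the pair belonging to these matrices is in general never stored.

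\begin{lemma}\label{lem:sweep}
There are upper triangular matrices $R_t$ and positive numbers $D_j^t$, with $D_0^t=1$ and $\delta/3\le D_j^t/D_{j-1}^t\le3$, such that for every sweep $t$
\begin{gather}
Q^{(t)}R_tQ^{(t-1)*}=X(\Lambda-\rho_tI+F_t)X^{-1},\qquad\|R_t\|\le\delta^{-5}/4,\label{eq:Rt}\\
|(R_t)_{jj}|=g_{t,j}\,D_{j-1}^{t-1}/D_{j-1}^t\ge\alpha_{t,j}/3,\label{eq:diag}\\
\textstyle\prod_{j=1}^k\alpha_{t,j}=|\det B|\;|\det(\Lambda-\rho_tI+F_t')|,\label{eq:det}
\end{gather}
where $\|F_t\|,\|F'_t\|\le\delta^5$.
\end{lemma}

\begin{proof}
Cores whose indices differ by two or more commute, and moves with equal or adjacent indices occur in a fixed order. So the current $Q$ and $Z$ depend only on the set of moves executed. Only moves of index $j$ can change $Q\eee_j$ or $Z\eee_{j-1}$. Consequently, whenever exactly $t$ moves of index $j$ have been executed,
\begin{equation}\label{eq:modular}
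Q\eee_j=Q^{(t)}\eee_j\quad\text{and}\quad Z\eee_{j-1}=Z^{(t)}\eee_{j-1}.
\end{equation}
To see this, compare both sides with the products formed from those executed moves that belong to the first $t$ sweeps.

Just before move $(t,j)$, the indices $j$ and $j+1$ have each been executed $t-1$ times. By \eqref{eq:modular}, column $j$ of $Z$ is then column $j$ of $Z^{(t-1)}$, up to a unimodular factor. Just after the move, the indices $j-1$ and $j$ have each been executed $t$ times. Then $Q\eee_i=Q^{(t)}\eee_i$ for $i=j-1,j$. If we apply $Q_j^*$ to column $j$ of the stored matrix $A-\rho_tB$, we get, up to an error $\nu$, an entry of modulus $\alpha_{t,j}$ in row $j$ and zeros below it. By (R1) the same is true of column $j$ of $Q^{(t)*}(A-\rho_tB)Z^{(t-1)}$. This holds for every $j$, so
\[
\|Q^{(t)*}(A-\rho_tB)Z^{(t-1)}-U_t\|\le\nu
\]
for an upper triangular $U_t$ with $|(U_t)_{jj}|=\alpha_{t,j}$. Taking determinants gives \eqref{eq:det}, with $\|F_t'\|\le\|F_0\|+K\nu\le\delta^5$.

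For each $j<k$ there is a moment when the indices $j$ and $j+1$ have both been executed $t$ times. At any such moment the stored $b_{j+1,j}$ is zero. By \eqref{eq:modular} and (R1), the part of $Q^{(t)*}BZ^{(t)}$ in rows $j+1,\ldots,k$ and columns $1,\ldots,j$ has norm at most $\epsilon$. Thus
\[
\|Q^{(t)*}BZ^{(t)}-V_t\|\le\nu
\]
for an upper triangular $V_t$, whose singular values lie in $[\delta/2-\nu,2+\nu]$. Define $D_j^t=\prod_{i\le j}|(V_t)_{ii}|$. These numbers satisfy the stated bounds.

At the same moments, the leading $j\times j$ submatrix of the stored $B$ is within $\nu$ of a matrix unitarily equivalent to the leading $j\times j$ submatrix of $V_t$. The latter has no singular value below $\delta/3$, so the stored leading minor has modulus $D_j^t(1+\nu)$. For $j=k$ this is true at all times.

Now consider move $(t,j)$. Beforehand the leading minor of order $j$ has modulus $D_j^{t-1}(1+\nu)$. The core $Z_{j-1}$ leaves this modulus unchanged and reduces the last row of the submatrix to one entry of modulus $\beta_{t,j}(1+\nu)$. The core $Q_j$ does not touch the first $j-1$ rows. Afterwards the leading minor of order $j-1$ has modulus $D_{j-1}^t(1+\nu)$. Therefore
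\[
\beta_{t,j}=(1+\nu)\,D_j^{t-1}/D_{j-1}^t .
\]

The triangular matrix $U_tV_{t-1}^{-1}$ is within $\nu$ of $Q^{(t)*}(M-\rho_tI)Q^{(t-1)}$. Its $j$th diagonal entry has modulus
\[
\alpha_{t,j}D_{j-1}^{t-1}/D_j^{t-1}=(1+\nu)\,g_{t,j}D_{j-1}^{t-1}/D_{j-1}^t .
\]
We obtain $R_t$ by dividing each diagonal entry by its factor $1+\nu$. This changes the matrix by $\nu$, and \eqref{eq:Rt} and \eqref{eq:diag} follow, since $\|M\|\le4/\delta$ and $|\rho_t|\le\delta^{-4}$.
\end{proof}

The second lemma is a version of the familiar invariant cone argument.

\begin{lemma}\label{lem:cone}
Let $D$ be diagonal, with entries of moduli $\mu_1\ge\cdots\ge\mu_k$. Let $\|F_t\|\le f$, and put $\Pi=(D+F_m)\cdots(D+F_1)$. Then for every $i$
\[
\max\{\mu_i-4kf,0\}^m\le\sigma_i(\Pi)\le(\mu_i+4kf)^m .
\]
\end{lemma}

\begin{proof}
Suppose that $\mu_p-\mu_{p+1}\ge4f$ for some $p<k$. Split each vector as $v=(v',v'')$ after coordinate $p$, and consider the cone $\|v''\|\le\|v'\|$. If $v$ is in the cone and $w=(D+F_t)v$, then
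\[
\|w''\|\le(\mu_{p+1}+2f)\|v'\|\le(\mu_p-2f)\|v'\|\le\|w'\| .
\]
So the cone is invariant. Applying $\Pi$ to the subspace $v''=0$ shows that $\sigma_p(\Pi)\ge(\mu_p-2f)^m$.

The vectors $v$ with $(\Pi v)'=0$ form a subspace of dimension at least $k-p$. If such a vector has $\Pi v\ne0$, none of its iterates lies in the cone. Each factor then multiplies $\|v''\|$ by at most $\mu_{p+1}+2f$. Thus $\sigma_{p+1}(\Pi)\le(\mu_{p+1}+2f)^m$.

We also have $\sigma_k(\Pi)\ge\max\{\mu_k-f,0\}^m$ and $\sigma_1(\Pi)\le(\mu_1+f)^m$. For a given $i$, go in each direction to the nearest gap of size at least $4f$, or to the end of the list. On the way the moduli change by at most $4(k-1)f$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:annulus}]
Renumber the sweeps in question as $1,\ldots,m$. Applying \eqref{eq:gain} to the moves $(t,j)$ and $(t,j+1)$, we get
\begin{equation}\label{eq:hlaw}
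h_{t,j}=h_{t-1,j}\,\frac{g_{t,j+1}}{g_{t,j}}\,(1+O(u)),\qquad j,j+1\in J.
\end{equation}
Up to a factor $1+O(u)$, the number $\alpha_{t,j}$ is at least $h_{t-1,j}$ if $j<k$ and at least $h_{t,j-1}$ if $j>1$. For $j\in J$ one of these is at least $\delta$. Since $\beta_{t,j}\le3$, we obtain $g_{t,j}\ge\delta/4$ and $|(R_t)_{jj}|\ge\delta/4$ for $j\in J$. In particular $r\ge\delta/4$.

For $j\in J$ put
\[
G_{t,j}=\prod_{s=1}^tg_{s,j},\qquad w_{t,j}=\prod_{s=1}^t|(R_s)_{jj}|=G_{t,j}\,D_{j-1}^0/D_{j-1}^t .
\]
The entries in \eqref{eq:hlaw} lie in $[\delta,3]$, so telescoping gives $\delta/6\le G_{t,j+1}/G_{t,j}\le6/\delta$. The bounds on $D_j^t/D_{j-1}^t$ then give
\begin{equation}\label{eq:wratio}
\delta^3\le w_{t,j+1}/w_{t,j}\le\delta^{-3},\qquad 0\le t\le m,\quad j,j+1\in J.
\end{equation}
So the diagonal entries indexed by $J$ all grow at the same rate. We show next that the off-diagonal entries do not spoil this.

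Let $P=R_m\cdots R_1$, and let a subscript $J$ denote the principal submatrix on $J$. Since the factors are triangular and $J$ is an interval, $P_J=(R_m)_J\cdots(R_1)_J$. Define $\Omega_t=\diag(\delta^{14j}w_{t,j})_{j\in J}$. The matrix $\Omega_t^{-1}(R_t)_J\Omega_{t-1}$ has unimodular diagonal entries. For $i<j$ its $(i,j)$ entry has modulus
\[
\frac{|(R_t)_{ij}|}{|(R_t)_{jj}|}\,\frac{w_{t,j}}{w_{t,i}}\,\delta^{14(j-i)}\le\delta^{-6}\delta^{11(j-i)}\le\delta^5 .
\]
The matrix is therefore within $k\delta^5\le\delta^4$ of a unitary one. As $m\le\delta^{-3}$, the product $\Omega_m^{-1}P_J\Omega_0$ has all its singular values in $[1/2,2]$. By \eqref{eq:wratio}, the singular values of $P_J$ are within a factor $2\delta^{-17k}$ of $w_{m,j_0}$. This number is within a factor $(9/\delta)^k$ of $G_{m,j_0}=r^m$. Hence
\begin{equation}\label{eq:PJ}
\delta^{19k}r^m\le\sigma_{k-d}(P_J)\le\sigma_1(P_J)\le\delta^{-19k}r^m .
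\end{equation}

Since $P_J$ is a submatrix of $P$, we have $\sigma_{k-d}(P)\ge\sigma_{k-d}(P_J)$. If we delete from $P$ the rows that precede $J$ and the columns that follow $J$, then $P_J$ is all that remains, apart from zeros. This takes $d$ deletions, so interlacing gives $\sigma_{d+1}(P)\le\sigma_1(P_J)$. Thus the bounds in \eqref{eq:PJ} hold for $\sigma_i(P)$ when $d<i\le k-d$.

By \eqref{eq:Rt}, $P$ is unitarily equivalent to $X\Pi X^{-1}$, where $\Pi$ is as in Lemma~\ref{lem:cone} with $D=\Lambda-\rho I$ and $f=\delta^5$. Corresponding singular values of $P$ and $\Pi$ differ by at most the factor $K\le\delta^{-8k}$. Taking $m$th roots and using $4kf\le\delta^4\le\delta^2r$, we get \eqref{eq:annulus} for the $i$th largest of the distances $|\lambda-\rho|$ whenever $d<i\le k-d$.
\end{proof}

\section{Building an algorithm from streams}\label{sec:algorithm}

Most of the eigenvalues cannot lie in three thin annuli with well-placed centers unless they form a cluster that is small compared with the radii. So three constant streams will force a split, provided we can place them at the scale of the spectrum. This scale may be as small as $\delta$. We find the right place by shorter streams whose shifts run around a circle.

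\subsection*{Splitting a pencil}

For a pair of order $k$ let $p=\lfloor k/2400\rfloor$. The positions $p+1,\ldots,k-p-1$ are called \emph{central}. Let $N$ and $m$ be the smallest powers of two with
\[
N\ge16k,\qquad m\ge4\cdot10^6\,k\ell .
\]
The procedure \Split{} is as follows.
\begin{enumerate}
\item Set $c=0$ and $R=\delta^{-2}$. While $R\ge\delta^2$, repeat the following.
\begin{enumerate}
\item Send the stream of $N$ shifts $c+Rz$, where $z^N=1$. For each shift, record the product $\prod_j\alpha_{t,j}$.
\item Take a $z$ that gave the largest product. Replace $c$ by $c-Rz/4$ and $R$ by $3R/4$.
\end{enumerate}
\item Send a stream of $m$ copies of $c$. Let $r$ be the geometric mean of its gains at the index $j_0=\lceil k/2\rceil$.
\item Send a stream of $m$ copies of $c+r$, and then a stream of $m$ copies of $c+\mathrm ir$.
\end{enumerate}
There is one deflation rule. It applies to the central entries $a_{j+1,j}$, at the start and whenever a move of index $j+1$ produces one. If such an entry has modulus less than $\delta$, it is set to zero, the current stream is completed, and the procedure stops.

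The first stage has at most $14\ell+1$ rounds, so \Split{} takes $O(k\ell)$ steps. The shifts are revised only $O(\ell)$ times. Each product in stage~1 is accumulated as its shift travels down. The remaining scalar work is $O(k\ell)$ operations, and it involves no small eigenvalue problems. Since $N$ and $m$ are powers of two, the roots of unity and the geometric mean require only square roots.

\begin{theorem}\label{thm:split}
Let $(A,B)$ be a Hessenberg-triangular pair satisfying \eqref{eq:stand}, and suppose that (R1) and (R2) hold as long as there is no deflation. Then \Split{} sets a central subdiagonal entry to zero.
\end{theorem}

By \eqref{eq:det}, stage~1 moves the center away from the point of the circle where the characteristic polynomial is largest. The next lemma shows that this follows any cluster containing most of the eigenvalues. Eigenvalues are always counted with multiplicity.

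\begin{lemma}\label{lem:ring}
Consider a round of stage 1 under the assumptions of Section~\ref{sec:theory}. Suppose that all but at most $k/200$ of the eigenvalues lie within $R/200$ of a point $z_*$, and that $|z_*-c|\le R/2$. Then the selected $z$ satisfies $|z_*-(c-Rz/4)|\le0.36R$.
\end{lemma}

\begin{proof}
Translate and scale so that $c=0$ and $R=1$, and put $a=|z_*|\le1/2$. Call the $q\le k/200$ eigenvalues outside the cluster \emph{outliers}. By \eqref{eq:det}, the product recorded for a shift $\zeta$ is a fixed multiple of $|\det(\Lambda-\zeta I+F)|$, up to a factor $1+O(ku)$. Here $F$ depends on $\zeta$, and $\|F\|\le f=2\delta^3$. This bound includes the rounding error in the shift. Let $T$ be the product of $\max\{1,|\lambda|\}$ over the outliers.

At the selected point we have $|z-z_*|\ge1/2$. Hadamard's inequality bounds the determinant there by
\begin{equation}\label{eq:upper}
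\prod_i(|\lambda_i-z|+f)\le(1.011\,|z-z_*|)^{k-q}\,3^q\,T .
\end{equation}

Next we find a shift at which the determinant is large. Take the arc of the unit circle that has half-width $\pi/16$ and is centered opposite $z_*$, or anywhere if $z_*=0$. It contains at least $N/16$ shifts. On this arc $|\zeta-z_*|\ge(1+a)\cos(\pi/32)\ge0.995(1+a)$. So the distance from the arc to any eigenvalue of the cluster is at least $0.99(1+a)$.

Discard each shift whose argument is less than $\pi/N$ from that of an outlier. A zero outlier may be given any argument. At most one shift is lost per outlier, so $L\ge N/32$ shifts remain on the arc. Fix an outlier $\lambda$. If the angle between $\zeta$ and $\lambda$ is $\varphi\in[0,\pi]$, then
\[
|\zeta-\lambda|\ge\max\{1,|\lambda|\}\,\varphi/\pi .
\]
Over the remaining shifts, the $i$th smallest of these angles is at least $i\pi/(2N)$. The geometric mean of $\varphi/\pi$ is therefore at least
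\[
(L!)^{1/L}/(2N)\ge L/(2eN)\ge1/(64e)>1/174 .
\]
Multiplying over the outliers, we see that for some remaining shift $\zeta$ the product of the distances to the outliers is at least $174^{-q}T$. All eigenvalues are at distance at least $1/N$ from this $\zeta$. So $F$ reduces the modulus of the determinant by at most the factor $(1-Nf)^k\ge1-\delta$.

The product recorded for $z$ is at least the one recorded for $\zeta$. With \eqref{eq:upper}, and allowing for the factors close to one, this gives
\[
(1.011\,|z-z_*|)^{k-q}\,3^q\ge(0.989\,(1+a))^{k-q}\,174^{-q}.
\]
Since $q/(k-q)\le1/199$ and $522^{-1/199}>0.969$, it follows that $|z-z_*|\ge0.94(1+a)$. Squaring yields
\[
\operatorname{Re}(\bar zz_*)\le-a+0.0582(1+a)^2\le-a+0.131 .
\]
Finally,
\[
|z_*+z/4|^2\le(a-1/4)^2+0.066\le0.129<0.36^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Suppose no deflation occurs. Then $h_{t,j}\ge\delta$ at every central position throughout the procedure. We always have $|c|\le2\delta^{-2}$, and $r\le20\delta^{-3}$ because $\beta_{t,j}\ge\delta/3$. Thus every shift has modulus at most $\delta^{-4}$, and Section~\ref{sec:theory} applies to the entire sequence of sweeps.

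Let $r_*$ be the least radius of a closed disc containing all but at most $k/200$ of the eigenvalues. Let $z_*$ be the center of such a disc, and put $s=\max\{r_*,\delta^2\}$. The eigenvalues have modulus at most $4/\delta$, so initially $R\ge200s$ and $|z_*-c|\le R/2$.

While $R\ge200s$, Lemma~\ref{lem:ring} preserves the inequality $|z_*-c|\le R/2$, since $0.36R+\nu\le3R/8$. When $R$ first falls below $200s$, we therefore have $|z_*-c|\le100s$. The later displacements of $c$ form a geometric series with sum at most $200s$. At the end of stage~1, allowing for rounding,
\begin{equation}\label{eq:center}
|z_*-c|\le301s .
\end{equation}

Apply Theorem~\ref{thm:annulus} to the three streams of stages 2 and 3, with $J=\{p+1,\ldots,k-p\}$ and $d=2p$. Write
\[
d_0=|\lambda-c|,\qquad d_1=|\lambda-c-r|,\qquad d_2=|\lambda-c-\mathrm ir| .
\]
Since $30k\ell/m\le7.5\cdot10^{-6}$, there are numbers $r_0=r$, $r_1$, $r_2$ such that all but at most $12p\le k/200$ eigenvalues satisfy
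\begin{equation}\label{eq:three}
|d_i-r_i|\le\eta r_i,\qquad i=0,1,2,\qquad\eta=10^{-5}.
\end{equation}
This value of $\eta$ leaves room for the rounding errors in $r$ and in the shifts. Let $\mathcal G$ be the collection of eigenvalues satisfying \eqref{eq:three}.

Some member of $\mathcal G$ is within $r_*$ of $z_*$, because each of the two conditions holds for more than half of the eigenvalues. By \eqref{eq:center} and \eqref{eq:three}, $r\le303s$. But $r$ is at least $\delta/4$, up to rounding, and so $r>303\delta^2$. It follows that $s=r_*>0$.

On $\mathcal G$ we have $d_i\le2.01r$, and hence $r_i\le2.1r$. Therefore each $d_i$ varies over $\mathcal G$ by at most $5\eta r$, and each $d_i^2$ by at most $25\eta r^2$. From
\[
\operatorname{Re}(\lambda-c)=\frac{r^2+d_0^2-d_1^2}{2r},\qquad
\operatorname{Im}(\lambda-c)=\frac{r^2+d_0^2-d_2^2}{2r},
\]
we see that the diameter of $\mathcal G$ is at most $36\eta r\le36\cdot303\,\eta\,r_*<r_*$. So $\mathcal G$ lies in a disc of radius less than $r_*$, which contradicts the definition of $r_*$.
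\end{proof}

\subsection*{The complete iteration}

The \emph{streaming algorithm} applies \Split{} to the pair and cuts it at a central zero. It then treats the two diagonal blocks simultaneously in the same way, until all blocks have order one. Its only parameter is $\delta$.

To state the result for low precision, we define
\[
\kappa(A,B)=\max\bigl\{\|B^{-1}\|,\ \kappa_V(AB^{-1}),\ 1/\operatorname{gap}(AB^{-1})\bigr\}.
\]
Here $\kappa_V$ is the least condition number of an eigenvector matrix, and the gap is the least distance between two eigenvalues. We put $\kappa=\infty$ if there is a multiple eigenvalue.

\begin{theorem}\label{thm:main}
There are constants $\delta_0>0$ and $C$ with the following property. Let $(A,B)$ be an $n\times n$ complex Hessenberg-triangular pair, let $0<\delta\le\delta_0/n$, and suppose that $\|A\|,\|B\|\le1$ and $\|B^{-1}\|\le1/\delta$. Assume one of the following.
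\begin{itemize}
\item[(a)] The arithmetic is exact, or $u\le\delta^{Cn}$.
\item[(b)] $u\le\delta^C$ and $\delta\le\delta_0/(n\,\kappa(A,B)^4)$.
\end{itemize}
Then the streaming algorithm stops after at most $Cn\log(1/\delta)$ steps, which contain at most $Cn^2\log(1/\delta)$ moves. It produces upper triangular matrices $A_T$ and $B_T$ such that, for some unitary $Q$ and $Z$,
\[
\|A-QA_TZ^*\|\le n\delta,\qquad\|B-QB_TZ^*\|\le\delta .
\]
\end{theorem}

For part (b) we need to know that the blocks inherit the conditioning of the original pair. The argument is known; see \cite{BGKS23} and \cite[\S4]{Col26} for the case of matrices.

\begin{lemma}\label{lem:inherit}
Let $\|A\|,\|B\|\le1$ and $\kappa=\kappa(A,B)<\infty$, and let $\|E\|,\|F\|\le\kappa^{-4}/32$. Every pair unitarily equivalent to $(A+E,B+F)$ has condition number at most $2n\kappa$. If such a pair is block upper triangular, the same bound holds for its diagonal blocks of order at least two.
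\end{lemma}

\begin{proof}
We have $\|(B+F)^{-1}\|\le2\kappa$. With $M=AB^{-1}$ and $\tilde M=(A+E)(B+F)^{-1}$,
\[
\|\tilde M-M\|=\|(E-MF)(B+F)^{-1}\|\le\kappa^{-2}/8 .
\]
On the circle of radius $1/(4\kappa)$ about an eigenvalue of $M$, the resolvent of $M$ has norm at most $4\kappa^2$. So every matrix on the segment from $M$ to $\tilde M$ has resolvent norm at most $8\kappa^2$ there. Each circle thus encloses exactly one eigenvalue of $\tilde M$. These eigenvalues are at least $1/(2\kappa)$ apart, and contour integration bounds their spectral projectors by $2\kappa$.

The spectral projectors of a diagonal block are diagonal blocks of these projectors, so they obey the same bound. If $X$ is an eigenvector matrix with unit columns, the norms of the rows of $X^{-1}$ are the norms of the projectors. Hence $\|X\|\|X^{-1}\|\le2n\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
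A central cut of a block of order $k$ leaves two blocks of order at most $\theta k$, where $\theta=1-1/2400$. As long as the calls of \Split{} succeed, the number of steps is therefore $O(\ell\sum_i\theta^in)=O(n\ell)$. The sum of the squared orders falls by the factor $\theta$ at each level, so the number of moves is $O(n^2\ell)$.

The accumulated rounding errors are then at most $\delta^{-C'}u$ for some constant $C'$, and we take $C$ so large that this is at most $\delta^2$. Each of the $n-1$ positions is deflated at most once. A deflation changes $A$ by less than $\delta$ and does not change $B$. So the stated backward error bounds hold at all times for the stored pair. In particular, every block handed to \Split{} satisfies the first three inequalities in \eqref{eq:stand}, and $\epsilon\le\delta^{-C'}u$. By Theorem~\ref{thm:split} and induction, it remains only to find the matrix $X$ for each block.

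In case (a), take a Schur decomposition $M=U(\Lambda+S)U^*$ for the block, with $S$ strictly upper triangular. Put $X=U\diag(\delta^{8i})_{i=1}^k$. Then $K\le\delta^{-8k}$. The entries of $S$ have modulus at most $4/\delta$, so $\|F_0\|\le4k\delta^7\le\delta^6$. Also $K\epsilon\le\delta^{C_1}$ if $u\le\delta^{Cn}$ with $C$ large.

In case (b), the stored pair is unitarily equivalent to a perturbation of the input of size at most $n\delta\le\kappa^{-4}/32$. By Lemma~\ref{lem:inherit} we can take $X$ to be an eigenvector matrix for the block, with $F_0=0$ and $K\le2n\kappa\le1/\delta$. Then $K\epsilon\le\delta^{C_1}$ if $u\le\delta^C$ with $C$ large.
\end{proof}

\begin{remark}
The argument by contradiction in Theorem~\ref{thm:split} concerns a run in which nothing has been deflated. This is why we test only the central positions. A deflation near one end would perturb the pencil by $\delta$, and that could move defective eigenvalues a long way while we are trying to locate them.
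\end{remark}

\section{Variations on the streaming algorithm}\label{sec:variations}

\subsection*{Running at the speed of matrix multiplication}

Suppose that matrices of order $w\ge2$ can be multiplied in $O(w^\omega)$ flops, with $2<\omega\le3$, and with the error bound
\begin{equation}\label{eq:mm}
\|\operatorname{fl}(XY)-XY\|\le w^{C}u\,\|X\|\,\|Y\| .
\end{equation}
The conventional method and Strassen's method qualify. So do recursive bilinear algorithms in general, by \cite{DDHK07}. From here on the constants may depend on the multiplication algorithm.

\begin{theorem}\label{thm:fast}
Under the assumptions of Theorem~\ref{thm:main}, the streaming algorithm can be executed in $O(n^\omega\log(1/\delta))$ flops, with the same backward error bounds. The count includes computing $Q$ and $Z$ to within $\delta$.
\end{theorem}

\begin{proof}
Place move $(t,j)$ at the lattice point $(t,t+j)$. The two moves for which it must wait are then its neighbors $(t,t+j-1)$ and $(t-1,t+j)$. So any order that respects the coordinatewise partial order is admissible.

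A square tile of side $w$ contains moves whose indices lie in an interval $[j_1,j_2]$ of at most $2w-1$ integers. Its \emph{window} is the principal subpencil on the indices $j_1-1,\ldots,j_2+1$, clipped at the ends of the pencil. The cores of the tile depend only on the window and the shifts. Outside the window they change only the strip directly above it and the strip directly to its right. Both strips lie strictly above the diagonal.

We process a tile recursively, returning its updated window and the products of its cores. A tile of side one is at most a single move. A larger tile is divided into four quarters, which are processed in an admissible order. After each quarter, we update the parts of its two strips that lie in the current window, and we accumulate its cores. This takes a bounded number of matrix products of order $O(w)$. The cost $W(w)$ satisfies $W(w)\le4W(w/2)+O(w^\omega)$. Since $\omega>2$, we get $W(w)=O(w^\omega)$.

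A stream of $s\ge k$ shifts is covered by $O(s/k)$ tiles whose side is a power of two in $[k,2k)$. Hence \Split{} costs $O(k^\omega\ell)$ flops. When the two diagonal blocks have been triangularized, their transformations are applied to the off-diagonal block and accumulated, in $O(k^\omega)$ flops. The sum of the $\omega$th powers of the block orders falls by at least the factor $\theta$ at each level. So the total cost is $O(n^\omega\ell)$.

It remains to check (R1) and (R2). By \eqref{eq:mm}, the error $e(w)$ in the accumulated cores of a tile satisfies $e(w)\le Ce(w/2)+w^Cu$, so $e(w)\le w^{C'}u$. The recursion on blocks has depth $O(\log n)$, and it likewise gives errors at most $n^{C'}\ell u$.

At any moment, define the stored pair to be the one obtained by completing all pending updates in exact arithmetic, with the exact cores. A move changes this pair as described in Section~\ref{sec:streams}. Carrying out a pending update in floating-point arithmetic perturbs it by at most $n^C\ell u$, and only above the diagonal. There are $O(n^C\ell)$ such events. Thus (R1) and (R2) hold with $\epsilon\le\delta^{-C}u$, which is all that the proof of Theorem~\ref{thm:main} requires.
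\end{proof}

\subsection*{Arbitrary pencils in low precision}

The conditioning assumption in Theorem~\ref{thm:main}(b) can be met by the regularization technique of \cite{BKMS21,BGKS23}, which was extended to pencils in \cite{DDS24}. We include a short proof of the crude bound that we need.

\begin{corollary}\label{cor:any}
Let $A$ and $B$ be any complex $n\times n$ matrices of norm at most $1/2$, and let $0<\tau\le1/2$. Put $\gamma=\tau^2/(16n)$, and let $G_1$ and $G_2$ have independent standard complex Gaussian entries. Reduce $(A+\gamma G_1,B+\gamma G_2)$ to Hessenberg-triangular form by the usual backward stable method. Then run the streaming algorithm with $\delta=(\tau/n)^{C_2}$ and $u\le(\tau/n)^{C_3}$, where $C_2$ and $C_3$ are suitable constants.

With probability at least $1-\tau$, the result is a generalized Schur form of a pair within $\tau$ of $(A,B)$. In that event the iterative phase takes $O(n\log(n/\tau))$ steps or, in blocked form, $O(n^\omega\log(n/\tau))$ flops.
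\end{corollary}

\begin{proof}
Write $(\tilde A,\tilde B)$ for the perturbed pair and $\tilde M=\tilde A\tilde B^{-1}$. For any fixed matrix $Y$ and a Gaussian $G$,
\begin{equation}\label{eq:smallball}
\Pr[\sigma_n(Y+\gamma G)\le s]\le n^2(s/\gamma)^2,\qquad
\Pr[\sigma_{n-1}(Y+\gamma G)\le s]\le n^3(s/\gamma)^4 .
\end{equation}
Indeed, the first event puts some column within $\sqrt n\,s$ of the span of the others. The second does the same for the first $n-1$ columns, and there the span has codimension at least two. Both bounds follow from the bound on the Gaussian density.

By Markov's inequality and \eqref{eq:smallball}, outside an event of probability $3\tau^2/16$ we have $\gamma\|G_i\|\le\tau/4$ for $i=1,2$, and $\|\tilde B^{-1}\|\le b:=4n/(\gamma\tau)$. Then the eigenvalues lie in $|z|\le b$. Condition on a $\tilde B$ satisfying these bounds. The eigenvalues are almost surely simple, and $\sigma_i(\tilde A-z\tilde B)\le\sigma_i(\tilde M-zI)$ for all $z$ and $i$.

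Near a simple eigenvalue $\lambda$ with spectral projector $P_\lambda$, the set where $\sigma_n(\tilde M-zI)\le s$ has area asymptotic to $\pi s^2\|P_\lambda\|^2$ as $s\to0$. Integrate the first bound in \eqref{eq:smallball} over $|z|<2b$ and apply Fatou's lemma. This shows that $\sum_{|\lambda|<2b}\|P_\lambda\|^2$ has expectation at most $4b^2n^2/\gamma^2$. So, outside a further event of probability $\tau/4$, we have $\kappa_V(\tilde M)\le K_0:=(n/\tau)^C$.

If in addition two eigenvalues are within $s\le1$ of each other, then $\sigma_{n-1}(\tilde M-zI)\le2K_0s$ on a disc of area $\pi s^2$ in $|z|\le2b$. By the second bound in \eqref{eq:smallball} and Markov's inequality, this has probability at most $4b^2n^3(2K_0/\gamma)^4s^2$. That is at most $\tau/4$ when $s$ is a suitable fixed power of $\tau/n$.

Thus $\kappa(\tilde A,\tilde B)\le(n/\tau)^C$ with probability at least $1-\tau$. Rounding the pair and reducing it add a backward error of at most $n^Cu$. By Lemma~\ref{lem:inherit}, this increases $\kappa$ by at most the factor $2n$. Now Theorems~\ref{thm:main}(b) and~\ref{thm:fast} apply, and the total backward error is at most $\tau/4+n^Cu+n\delta\le\tau$.
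\end{proof}

\section{How many shifts are needed?}\label{sec:lower}

One might hope that a few very good shifts and poles could split a pencil in the middle. In general they cannot, even if the eigenvalues are known in advance.

\begin{proposition}\label{prop:lower}
Let $A$ be the cyclic shift, with $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=e_1$, and let $B=I$. Let $Q$ be unitary and let $Z$ be a product of cores. Suppose that the lower left $(n-j)\times j$ blocks of $Q^*AZ$ and $Q^*BZ$ have norm at most $\xi=1/(2n^2)$. Then at least $j(n-j)/n-1$ of the cores in $Z$ act on coordinates $j$ and $j+1$.
\end{proposition}

\begin{proof}
Let $P$ and $P'$ be the orthogonal projectors onto $Z\eee_j$ and $Q\eee_j$. They have equal rank and $A$ is unitary, so the hypotheses say that $\|P-P'\|\le\xi$ and $\|APA^*-P'\|\le\xi$. Consecutive diagonal entries of $P$ therefore differ by at most $2\xi$. Each is within $2n\xi$ of their mean $j/n$, and the first $j$ of them add up to at most $j^2/n+1$.

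If $s$ cores act on coordinates $j$ and $j+1$, the lower left block of $Z$ has rank at most $s$. Then $\dim(Z\eee_j\cap\eee_j)\ge j-s$, so the same sum is at least $j-s$.
\end{proof}

This pair is Hessenberg-triangular, with $\kappa\le n$. For it, a split in the middle with backward error at most $1/(2n^2)$ requires at least $n/4-2$ steps, and the triangular form requires $\Omega(n^2)$ moves. This is true for any choice of shifts and poles, traveling in either direction. So for $\delta\le1/(2n^3)$, both counts in Theorem~\ref{thm:main} are optimal up to the factor $\log(1/\delta)$.

\section{Connections to earlier work}\label{sec:connections}

\subsection*{Pipelined iterations}

Running several QR sweeps at once is an old idea. Van de Geijn \cite{vdG93} and Watkins \cite{Wat94} studied ways of choosing shifts for such pipelines, and the obstacles to scalability are analyzed in \cite{HenvdG96,HWD02}. Chains of small bulges, with transformations accumulated in windows, are the basis of the modern codes \cite{BBM02,KagKre06}. The proof of Theorem~\ref{thm:fast} applies that accumulation recursively, to chains as long as the pencil. The Jacobi-like methods of Stewart \cite{Ste85} and of Charlier and Van Dooren \cite{ChaVD89} also use parallel nearest-neighbor rotations. We know of no worst-case convergence bound for any of these methods on general nonsymmetric problems.

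The moves and the schedule in Section~\ref{sec:streams} are those of \cite{CMVW20}. Relation \eqref{eq:modular} expresses the observation, central to that paper, that each move changes just one left and one right subspace.

\subsection*{Global convergence}

The closest convergence results are due to Banks, Garza-Vargas, and Srivastava \cite{BGS1,BGS2}. They gave QR shifting strategies that converge rapidly on matrices with a known bound on $\kappa_V$. Their finite-precision algorithm is randomized. After regularization it uses $O(n^3\log^2(n/\delta)(\log\log(n/\delta))^2)$ operations with $O(\log^2(n/\delta)\log\log(n/\delta))$ bits, apart from small eigenvalue problems solved in higher precision.

Like theirs, our proof uses subdiagonal entries as a measure of progress. Their strategies, however, aim at a deflation near the bottom and wait for the outcome of each iteration. The resulting bound on the number of steps is at least quadratic in $n$. The linear dependence in Theorem~\ref{thm:main} comes from forcing a split in the central part.

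\subsection*{Spectral divide and conquer}

Recursive splitting of the spectrum is usually carried out with the matrix sign function or its inverse-free relatives \cite{BDG97}. Banks, Garza-Vargas, Kulkarni, and Srivastava \cite{BGKS23} obtained a randomized diagonalization algorithm with $O(n^\omega\log^2(n/\delta))$ operations and $O(\log^4(n/\delta)\log n)$ bits. Demmel, Dumitriu, and Schneider \cite{DDS24} gave a counterpart for pencils, in exact arithmetic. Colbrook \cite{Col26} computes a Schur form by a randomized method with $O(n^3\log^2(n/\delta))$ operations and $O(\log(n/\delta))$ bits.

These methods parallelize well, but they abandon the Hessenberg form and the QZ iteration. Their costs are for dense input, whereas ours start from the condensed form. The streaming algorithm can be seen as spectral divide and conquer performed by QZ sweeps alone.

The use of three annuli to obtain a balanced split is borrowed from the splitting-circle methods for polynomial zeros of Sch\"onhage \cite{Sch82}, Neff and Reif \cite{NefRei96}, and Pan \cite{Pan02}. In our setting the annuli are supplied by the iteration itself, through Theorem~\ref{thm:annulus}, and no splitting circle is ever computed.

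\section{Conclusions}

Steady streams of shifts can be chosen so that they split a Hessenberg-triangular pencil in a balanced way. Under the assumptions of Theorem~\ref{thm:main}, the resulting QZ iteration takes $O(n\log(1/\delta))$ parallel steps, or $O(n^\omega\log(1/\delta))$ flops in blocked form. The key fact is that a constant stream which fails to split the pencil confines most of the eigenvalues to a thin annulus.

We have not shown that logarithmic precision suffices for ill-conditioned pencils without a preliminary perturbation. We also do not know whether the logarithm in the step count can be removed. Our upward-moving poles are all infinite, and finite ones may help to reduce the constants.

\end{document}
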